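\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sf}{\mathfrak{S}_f}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{df}[thm]{Definition}

\title{Weak versus strong input-to-state stability: a compactness criterion for semilinear systems on Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
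\maketitle

\begin{abstract}
\small\noindent
J.~Schmid characterized weak input-to-state stability by an estimate whose transient term depends on the input. We determine when this dependence can be removed for systems $x'=Ax+f(x)+Bu$ with $L^p$-inputs, admissible $B$, and $f$ Lipschitz on bounded sets. Suppose the state space is a Hilbert space, the space of input values is reflexive, and $1<p\le\infty$. Then weak and strong input-to-state stability coincide for every $f$ if and only if $\e^{Ah}\Phi_t$ is compact for all $h,t>0$, where $\Phi_t$ is the input map of $(A,B)$. In particular, they do not coincide in general, which answers a question left open by Schmid. Neither $p>1$ nor reflexivity can be dropped. Under the same assumptions, weak and uniform input-to-state stability coincide for every $f$ if and only if $\e^{Ah}$ is compact for all $h>0$.
\end{abstract}

\section{Introduction}

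This paper is concerned with weak input-to-state stability of semilinear systems
\begin{align}\label{eq:sys}
x'=Ax+f(x)+Bu(t), \qquad u\in\cU:=L^p([0,\infty),U).
\end{align}
Here $A$ generates a semigroup on a Banach space $X$, the control operator $B$ may be unbounded, and $f:X\to X$ is Lipschitz on bounded sets. Write $\phi(t,x_0,u)$ for the solution. The system is weakly input-to-state stable if it is uniformly globally stable and every trajectory approaches a ball whose radius is a class $\mathcal K$ function of $\norm{u}_p$. Schmid's main theorem~\cite[Theorem~3.1]{Sc}, which holds for abstract systems, characterizes this property by the estimates
\begin{align}\label{eq:schmid}
\norm{\phi(t,x_0,u)}\le\beta(x_0,u,t)+\gamma(\norm{u}_p),
\qquad \beta(x_0,u,t)\le\sigma(\norm{x_0}),
\end{align}
where $\sigma,\gamma\in\mathcal K$ and $\beta(x_0,u,t)$ decreases to $0$ as $t\to\infty$. Since $\beta$ depends on $u$, this gives no settling time unless the disturbance is known. The system is strongly input-to-state stable precisely when $\beta$ can be chosen independent of $u$~\cite[Theorem~12]{MW}.
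\smallskip

For ordinary differential equations with bounded inputs, the two notions agree by the work of Sontag and Wang~\cite{SW}. In infinite dimensions, Mironchenko and Wirth~\cite{MW} characterized strong input-to-state stability by a limit property that is already uniform in $u$, and asked whether that uniformity is needed. Schmid showed that it is, by an example whose input set is a proper subset of $L^p$ not containing $0$~\cite[Example~4.1]{Sc}. On full $L^p$-spaces he proved that the two notions agree for linear and for modulated-linear systems, and he left the semilinear case open~\cite[Section~4.3]{Sc}. Related work treats strong input-to-state stability of linear systems~\cite{NS}, weak input-to-state stability of port-Hamiltonian systems~\cite{SZ}, and a semi-uniform variant~\cite{Wa}. To our knowledge, the semilinear question has remained unanswered.
\smallskip

We answer it by means of the following condition on the input maps $\Phi_t$ of $(A,B)$:
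\begin{align}\label{eq:C}
\e^{Ah}\Phi_t:\cU\to X \text{ is compact for all } h,t>0. \tag{C}
\end{align}
For Hilbert $X$, reflexive $U$ and $1<p\le\infty$, weak and strong input-to-state stability agree for all $f$ if and only if \eqref{eq:C} holds (Corollary~\ref{cor:main}). The criterion concerns all nonlinearities at once. An individual system may be strongly input-to-state stable without it.
\smallskip

The paper is arranged as follows. Section~\ref{s2} fixes the setting and shows how to test~\eqref{eq:C}. In Section~\ref{s3} we sharpen Schmid's characterization. If $U$ is reflexive, $p>1$ and \eqref{eq:C} holds, then $\beta$ in~\eqref{eq:schmid} can be chosen independent of $u$ and jointly continuous, on any Banach space $X$. Section~\ref{s4} contains the harder converse. For every pair $(A,B)$ on a Hilbert space that violates~\eqref{eq:C}, we construct a smooth, globally Lipschitz $f$ for which the system is weakly but not strongly input-to-state stable. No spectral assumption on $A$ is made. We do not know whether this converse extends to Banach spaces. We also show that \eqref{eq:C} is no longer sufficient if one allows $p=1$ or $U=c_0$. Section~\ref{s5} gives the corresponding criterion for uniform input-to-state stability.
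\smallskip

Throughout, $\R_0^+:=[0,\infty)$, $\N:=\{1,2,\dots\}$ and $a_+:=\max\{a,0\}$. Among the continuous functions $\R_0^+\to\R_0^+$, the class $\mathcal K$ consists of the strictly increasing ones that vanish at $0$, and $\mathcal L$ of those that decrease strictly to $0$. Spaces may be real or complex, and smooth means $C^\infty$ in the real Fr\'echet sense. The extrapolation space $X_{-1}$ and the generator $A_{-1}$ are as in~\cite{EN}.

\section{Setting and definitions}\label{s2}

\subsection{Semilinear systems with inputs}

The following assumptions are always in force. $X$ and $U$ are Banach spaces, $p\in[1,\infty]$ and $\cU=L^p(\R_0^+,U)$. The operator $A$ generates a $C_0$-semigroup $T(t)=\e^{At}$ on $X$, and $B\in L(U,X_{-1})$ is admissible, meaning that
\[
\Phi_tu:=\int_0^t\e^{A_{-1}(t-s)}Bu(s)\d s\in X\qquad(t\ge0,\ u\in\cU).
\]
Then $\Phi_t\in L(\cU,X)$, its norm is nondecreasing in $t$, and
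\begin{align}\label{eq:comp}
\Phi_{t+h}u=T(h)\Phi_tu+\Phi_h\big(u(t+\cdot)\big).
\end{align}
In particular, $\sup_t\norm{\Phi_t}<\infty$ if $T$ is exponentially stable. Moreover, $t\mapsto\Phi_tu\in X$ is continuous and
\begin{align}\label{eq:zero}
h^{1/p}\norm{\Phi_h}\longrightarrow0\qquad(h\searrow0).
\end{align}
For $p<\infty$, continuity is~\cite[Proposition~2.3]{We} and \eqref{eq:zero} is trivial. For $p=\infty$, both facts are due to Arora, Preu\ss ler and Schwenninger~\cite[Corollary~1.2 and Remark~2.2(b)]{APS}.

A \emph{nonlinearity} is a map $f:X\to X$, Lipschitz on bounded sets, for which
\[
x(t)=T(t)x_0+\int_0^tT(t-s)f(x(s))\d s+\Phi_tu
\]
has a solution $x=\phi(\cdot,x_0,u)\in C(\R_0^+,X)$ for all $(x_0,u)\in X\times\cU$. Every globally Lipschitz map qualifies. The solution is unique, and $\Sf:=(X,\cU,\phi)$ is a dynamical system with inputs in the sense of~\cite{Sc}.

For $x\in C(\R_0^+,X)$, the above equation is equivalent to
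\begin{align}\label{eq:int}
x(t)=x_0+\int_0^t\big(A_{-1}x(s)+f(x(s))+Bu(s)\big)\d s\quad\text{in }X_{-1}.
\end{align}
If $K\in L(X)$, then $A$ and $A+K$ have the same extrapolation space. So $K$ can be moved between $f$ and $A$ without changing the solutions. In particular, $B$ is admissible for $A+K$. We denote the corresponding input maps by $\Phi_t^K$. By their definition,
\begin{align}\label{eq:shift}
\Phi_t^{K+\nu}u=\Phi_t^K\big(\e^{\nu(t-\cdot)}\chi_{[0,t]}u\big)\qquad(\nu\in\R).
\end{align}
Hence \eqref{eq:C} is unaffected when $A$ is replaced by $A+\nu$.

\subsection{Stability concepts}

We use the terminology of~\cite{Sc}.

\begin{df}
$\Sf$ is \emph{uniformly globally stable} if there are $\ul\sigma,\ul\gamma\in\mathcal K$ with
\[
\norm{\phi(t,x_0,u)}\le\ul\sigma(\norm{x_0})+\ul\gamma(\norm u_p)\qquad(t\ge0,\ x_0\in X,\ u\in\cU).
\]
It has the \emph{weak limit property} if there is $\ol\gamma\in\mathcal K$ with $\inf_{t\ge0}\norm{\phi(t,x_0,u)}\le\ol\gamma(\norm u_p)$ for all $x_0$ and $u$.
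\end{df}

\begin{df}
$\Sf$ is \emph{weakly input-to-state stable} if it is uniformly globally stable and there is an \emph{asymptotic gain} $\ol\gamma\in\mathcal K$ such that
\[
\big(\norm{\phi(t,x_0,u)}-\ol\gamma(\norm u_p)\big)_+\longrightarrow0\qquad(t\to\infty)
\]
for all $x_0$ and $u$. It is \emph{strongly input-to-state stable} if, in addition, $\ol\gamma$ can be chosen so that for each $x_0$ the convergence is uniform in $u\in\cU$. It is \emph{uniformly input-to-state stable} if the convergence can be made uniform in $u\in\cU$ and in $x_0$ from bounded sets.
\end{df}

\subsection{The compactness condition}

Condition~\eqref{eq:C} turns weak convergence of inputs into convergence of trajectories in the mean.

\begin{lm}\label{lm:mean}
Suppose $p>1$ and \eqref{eq:C} holds. Let $q:=\min\{p,2\}$ and $\tau>0$. If $(v_n)$ is bounded in $\cU$ and weakly null in $L^q([0,\tau],U)$, then $\int_0^\tau\norm{\Phi_tv_n}\d t\to0$.
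\end{lm}

\begin{proof}
Let $h>0$ and $t\le\tau$. As $T(h)\Phi_t$ extends to a bounded operator from $L^q([0,\tau],U)$ to $X_{-1}$, the sequence $T(h)\Phi_tv_n$ is weakly null in $X_{-1}$. It is relatively compact in $X$, so it tends to $0$ in $X$. Put $V:=\sup_n\norm{v_n}_p$. By \eqref{eq:comp}, H\"older's inequality and Fubini's theorem,
\[
\int_0^\tau\norm{\Phi_tv_n}\d t\le h\norm{\Phi_h}V+\int_0^\tau\norm{T(h)\Phi_tv_n}\d t+\tau^{1-1/p}h^{1/p}\norm{\Phi_h}V.
\]
Let $n\to\infty$, using dominated convergence, and then $h\to0$, using~\eqref{eq:zero}.
\end{proof}

Clearly, \eqref{eq:C} holds if $T(h)$ is compact for all $h>0$. It also holds if $B\in L(U,X)$ is compact. Indeed, $\Phi_t$ then maps the unit ball into a multiple of the closed convex hull of the relatively compact set $\{T(s)Bv:s\le t,\ \norm v\le1\}$. On Hilbert spaces there is a frequency-domain test, analogous to You's criterion for norm continuity of semigroups~\cite{Yo}.

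\begin{prop}\label{prop:freq}
Suppose $X,U$ are complex Hilbert spaces, $2\le p\le\infty$, and $\nu\in\R$ exceeds the growth bound of $T$. Then \eqref{eq:C} holds if and only if $(\nu-A_{-1})^{-1}B\in L(U,X)$ is compact and $\norm{(\nu+i\omega-A_{-1})^{-1}B}\to0$ as $|\omega|\to\infty$.
\end{prop}

\begin{proof}
We may assume $\nu=0$. Put $R_\omega:=(i\omega-A_{-1})^{-1}$, so that
\begin{align}\label{eq:res}
R_\omega=(1-i\omega R_\omega)R_0.
\end{align}
Assume~\eqref{eq:C} and choose $\tau$ with $\norm{T(t)}\le1/2$ for $t\ge\tau$. Let $(v_n)$ be bounded in $U$. Suppose either that $|\omega_n|\to\infty$, or that $\omega_n=0$ and $v_n\rightharpoonup0$. Then $u_n:=\e^{i\omega_n\cdot}\chi_{[0,\tau+1]}v_n$ is weakly null in $L^2$, and
\[
\norm{\Phi_tu_n}=\norm{(\e^{i\omega_nt}-T(t))R_{\omega_n}Bv_n}\ge\tfrac12\norm{R_{\omega_n}Bv_n}\qquad(\tau\le t\le\tau+1).
\]
Lemma~\ref{lm:mean} gives $R_{\omega_n}Bv_n\to0$, which proves both properties.

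Conversely, assume these properties. Take a bounded sequence in $\cU$ supported in $[0,t]$. After passing to a subsequence and subtracting its weak $L^2$-limit, which lies in $\cU$, we obtain a sequence $(u_n)$ that is weakly null in $L^2$. The function $z_n(s):=\Phi_su_n$ has Fourier transform $R_\omega B\hat u_n(\omega)$. By~\eqref{eq:res}, each $R_\omega B$ is compact, so this transform tends to $0$ pointwise and boundedly. Its $L^2$-tails are uniformly small because $\norm{R_\omega B}\to0$. By Plancherel's theorem, $z_n\to0$ in $L^2$. Since $T(h)\Phi_tu_n=T(h-s)z_n(t+s)$ for all $s\in[0,h]$, we get $T(h)\Phi_tu_n\to0$.
\end{proof}

For instance, for $p\ge2$, condition~\eqref{eq:C} fails for the transport equation on the circle with a scalar point input, that is, for $X=\ell^2(\Z)$, $A=\operatorname{diag}(ik)$ and $Bv=(v)_{k\in\Z}$.

\section{An input-independent characterization of weak input-to-state stability}\label{s3}

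Item~(iii) below is item~(iii) of~\cite[Theorem~3.1]{Sc} with the input removed from $\beta$ and joint continuity added. The proof combines the passage from limit to asymptotic gain properties in~\cite{MW,Sc} with weak compactness of the inputs. The latter is a classical device, used for instance in~\cite{BMS}.

\begin{thm}\label{thm:pos}
Suppose $U$ is reflexive, $1<p\le\infty$ and \eqref{eq:C} holds. For every nonlinearity $f$, weak input-to-state stability of $\Sf$ is equivalent to each of the following.
\begin{itemize}
\item[(i)] $\Sf$ is uniformly globally stable and satisfies the weak limit property.
\item[(ii)] $\Sf$ is strongly input-to-state stable.
\item[(iii)] There are $\sigma,\gamma\in\mathcal K$ and a continuous $\beta:X\times\R_0^+\to\R_0^+$, with $\beta(x_0,\cdot)\in\mathcal L$ for $x_0\ne0$, such that for all $t,x_0,u$
\[
\norm{\phi(t,x_0,u)}\le\beta(x_0,t)+\gamma(\norm u_p)\qquad\text{and}\qquad\beta(x_0,t)\le\sigma(\norm{x_0}).
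\]
\end{itemize}
\end{thm}

\begin{proof}
Item~(iii) implies (ii), which implies weak input-to-state stability, which implies~(i). So assume (i), with functions $\ul\sigma,\ul\gamma,\ol\gamma$. Define
\begin{gather*}
\gamma(r):=\ul\sigma(2\ol\gamma(r))+\ul\gamma(r)+r,\\
b(x,t):=\sup\big\{\big(\norm{\phi(s,x,u)}-\gamma(\norm u_p)\big)_+: s\ge t,\ u\in\cU\big\}.
\end{gather*}
Then $b(x,\cdot)$ is nonincreasing and bounded by $\ul\sigma(\norm x)$. Only inputs with $\norm u_p\le\ul\sigma(\norm x)$ contribute positive terms to the supremum.
\smallskip

As a first step, we prove that
\begin{align}\label{eq:claim}
b(x_n,t_n)\longrightarrow0
\end{align}
whenever $t_n\to\infty$ and $(x_n)$ is a bounded sequence with $T(t)x_n\to T(t)x_0$ for some $x_0\in X$ and all $t>0$. Otherwise, along a subsequence, there are $\eps>0$, $s_n\ge t_n$ and $u_n\in\cU$ with
\begin{align}\label{eq:contra}
\norm{\phi(s_n,x_n,u_n)}>\eps+\gamma(\norm{u_n}_p).
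\end{align}
The sequence $(u_n)$ is bounded in $\cU$. With $q=\min\{p,2\}$, the spaces $L^q([0,\tau],U)$ are reflexive. By a diagonal argument, we may assume that $\norm{u_n}_p\to r$ and that $u_n\rightharpoonup u$ in each of them. Since $L^p$-balls are closed and convex in these spaces, $u\in\cU$ and $\norm u_p\le r$.

Put $d_n(t):=\norm{\phi(t,x_n,u_n)-\phi(t,x_0,u)}$. By uniform global stability, all these trajectories stay in one bounded set, on which $f$ is Lipschitz. So for each $\tau$ there is a constant $c$ with
\[
d_n(t)\le\norm{T(t)(x_n-x_0)}+\norm{\Phi_t(u_n-u)}+c\int_0^td_n(s)\d s\qquad(t\le\tau).
\]
The first two terms on the right tend to $0$ in $L^1([0,\tau])$, by dominated convergence and Lemma~\ref{lm:mean}. Gronwall's inequality gives $d_n\to0$ in $L^1([0,\tau])$.

Choose $\delta>0$ with $\ul\sigma(2\delta)<\eps$. By the weak limit property and continuity, $\norm{\phi(\cdot,x_0,u)}\le\delta/2+\ol\gamma(r)$ on a compact interval $I$ of positive length. For large $n$, there is thus a time in $I$ at which $\norm{\phi(\cdot,x_n,u_n)}\le\delta+\ol\gamma(r)$, and $s_n>\max I$. Uniform global stability, applied from that time on, yields
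\[
\norm{\phi(s_n,x_n,u_n)}\le\ul\sigma(2\delta)+\ul\sigma(2\ol\gamma(r))+\ul\gamma(\norm{u_n}_p).
\]
Combining this with~\eqref{eq:contra} and letting $n\to\infty$, we get $\eps+r\le\ul\sigma(2\delta)$, a contradiction.
\smallskip

As a second step, we show that $b(x,t)\to b(x_0,t)$ uniformly in $t$ as $x\to x_0$. Let $\eps>0$. By~\eqref{eq:claim}, there are a ball $O$ around $x_0$ and a time $\tau$ with $b(\cdot,\tau)\le\eps$ on $O$. The inputs contributing to $b$ on $O$ form a bounded set. For these inputs, uniform global stability and Gronwall's inequality provide a constant $c$ with
\[
\norm{\phi(s,x,u)-\phi(s,x_0,u)}\le c\norm{x-x_0}\qquad(s\le\tau,\ x\in O).
\]
Hence $|b(x,t)-b(x_0,t)|\le\max\{\eps,c\norm{x-x_0}\}$ for all $x\in O$ and $t\ge0$.
\smallskip

As a last step, we set
\[
\beta(x,t):=\e^{-t}\norm x+\int_{t-1}^tb(x,s_+)\d s .
\]
This function is continuous by the second step, and $b(x,t)\le\beta(x,t)\le\norm x+\ul\sigma(\norm x)$. For $x\ne0$ it decreases strictly in $t$, with limit $0$ by~\eqref{eq:claim}. This proves (iii).
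\end{proof}

\section{The compactness condition and its relation to strong input-to-state stability}\label{s4}

We now show that, on Hilbert spaces, Theorem~\ref{thm:pos} extends to no further pair $(A,B)$.

\begin{thm}\label{thm:neg}
Suppose $X$ is a Hilbert space, $1\le p\le\infty$ and \eqref{eq:C} fails. Then there is a smooth, globally Lipschitz $f$ such that $\Sf$ is weakly but not strongly input-to-state stable.
\end{thm}

Theorems~\ref{thm:pos} and~\ref{thm:neg} together give the criterion.

\begin{cor}\label{cor:main}
Suppose $X$ is a Hilbert space, $U$ is reflexive and $1<p\le\infty$. Then weak and strong input-to-state stability of $\Sf$ are equivalent for every nonlinearity $f$ if and only if \eqref{eq:C} holds. The same is true if only smooth, globally Lipschitz $f$ are considered.
\end{cor}

The proof of Theorem~\ref{thm:neg} occupies the next two subsections.

\subsection{An isometric factor}

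We first show that, after a bounded perturbation, the linear system has a factor with isometric dynamics on which the input still acts noncompactly. For group generators, related facts are Haase's decomposition theorem~\cite{Ha} and Zwart's Riesz basis theorem for separated eigenvalues~\cite{Zw}. Here $A$ need neither generate a group nor have any spectrum.

We use two classical inequalities. If $\mathcal A$ generates a $C_0$-semigroup bounded by $M$, then by~\cite[Lemma~1.2.8]{Pa}
\begin{align}\label{eq:KR}
\norm{\mathcal Ax}^2\le4M^2\norm x\norm{\mathcal A^2x}\qquad(x\in D(\mathcal A^2)).
\end{align}
If finitely many real numbers $\omega$ have mutual distances at least $d$, and $\tau=4\pi/d$, then by~\cite[Corollary~2]{MV}
\begin{align}\label{eq:MV}
\frac\tau2\sum_\omega\norm{a_\omega}^2\le\int_0^\tau\Big\|\sum_\omega\e^{-i\omega t}a_\omega\Big\|^2\d t\le\frac{3\tau}2\sum_\omega\norm{a_\omega}^2.
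\end{align}
This is stated there for scalars and extends to Hilbert space vectors by taking coordinates.

Given a group $D$ of operators, we call a vector \emph{$D$-finite} if its orbit spans a finite-dimensional space. For a bounded surjection $Q$ between Hilbert spaces, $Q^\dagger:=Q^*(QQ^*)^{-1}$ is a bounded right inverse.

\begin{lm}\label{lm:factor}
Suppose $X$ is a Hilbert space and \eqref{eq:C} fails. Then there are a Hilbert space $H$, a $C_0$-group $D$ of isometries on $H$ whose $D$-finite vectors are dense, a surjection $Q\in L(X,H)$, an operator $K\in L(X)$ and a time $t_1>0$ such that
\begin{align}\label{eq:inter}
Q\e^{(A+K)t}=D(t)Q\qquad(t\ge0)
\end{align}
and $Q\Phi_{t_1}^K$ is not compact.
\end{lm}

\begin{proof}
Since a multiple of the identity can be absorbed into $K$, we may assume $\norm{T(t)}\le M\e^{-2t}$. If the spaces are real, we complexify them and return to the real case at the end. Fix $h,t_1>0$ such that $T(h)\Phi_{t_1}$ is not compact. Let $\cU_1$ be the space of inputs vanishing outside $[0,t_1]$. Put $R_\omega:=(i\omega-A_{-1})^{-1}$. Norms and adjoints of $R_\omega$ refer to its restriction to $X$, so $\norm{R_\omega}\le M$.

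Write $\hat g(\omega):=\int_0^\infty\e^{-i\omega t}g(t)\d t$. For $P>0$ let $\Lambda:=(2\pi/P)\Z$. If $g:\R_0^+\to X$ is continuous and $\e^t\norm{g(t)}$ is bounded, Parseval's identity for the periodization of $g$ reads
\begin{align}\label{eq:pars}
\sum_{\omega\in\Lambda}\norm{\hat g(\omega)}^2=P\int_0^P\Big\|\sum_{j\ge0}g(t+jP)\Big\|^2\d t.
\end{align}
For $u\in\cU_1$ put $z(t):=\Phi_tu$ and $w(t):=\int_0^tT(t-s)z(s)\d s$. Both are bounded in norm by $c\,\e^{-t}\norm u_p$, with $c$ independent of $u$. Their transforms are $R_\omega B\hat u(\omega)$ and $R_\omega^2B\hat u(\omega)$. By~\eqref{eq:pars},
\[
Zu:=(R_\omega B\hat u(\omega))_{\omega\in\Lambda}\qquad\text{and}\qquad Wu:=(R_\omega^2B\hat u(\omega))_{\omega\in\Lambda}
\]
define bounded operators from $\cU_1$ to $\ell^2(\Lambda,X)$.
\smallskip

As a first step, we choose $P$ so that $W$ is not compact. For $s\ge0$ we have $w(t_1+s)=T(s)w(t_1)+sT(s)\Phi_{t_1}u$, and therefore
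\[
sT(2s)\Phi_{t_1}u=w(t_1+2s)-T(s)w(t_1+s).
\]
Applying $T(h-2s)$ and integrating over $s\in[h/4,h/2]$, we find a constant $c'$ with $\norm{T(h)\Phi_{t_1}u}\le c'\norm w_{L^2([0,t_1+h])}$. For $P\ge t_1+h$, estimating the terms with $j\ge1$ in~\eqref{eq:pars} gives
\[
\norm{T(h)\Phi_{t_1}u}\le c'P^{-1/2}\norm{Wu}+\frac{cc'}{\e^P-1}\norm u_p .
\]
The unit ball of $\cU_1$ contains a sequence whose images under $T(h)\Phi_{t_1}$ are uniformly separated. For large $P$, its images under $W$ are then uniformly separated too. We fix such a $P$.
\smallskip

As a second step, we discard the directions in which the resolvent is small and thin out the frequencies. For $\delta>0$ let $\Pi_\omega$ be the spectral projection of $R_\omega R_\omega^*$ for the interval $[\delta^2,\infty)$, and let $H_\omega$ be its range. Then
\begin{align}\label{eq:Pi}
\norm{(1-\Pi_\omega)R_\omega}\le\delta\qquad\text{and}\qquad\norm{R_\omega^*y}\ge\delta\norm y\quad(y\in H_\omega).
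\end{align}
For $\Omega\subset\Lambda$ put $W_\Omega u:=(\Pi_\omega R_\omega^2B\hat u(\omega))_{\omega\in\Omega}$. By~\eqref{eq:Pi},
\[
\norm{W-W_\Lambda}\le\delta\norm Z\qquad\text{and}\qquad\norm{(1-\Pi_0)R_0^2B}\le\delta\norm{R_0B}.
\]
The noncompact operators form an open set. We can thus fix $\delta$ so small that $W_\Lambda$ is not compact and that, if $R_0^2B$ is not compact, neither is $\Pi_0R_0^2B$.

We claim that for every positive $d\in\Lambda$ there is a set $\Omega=-\Omega\subset\Lambda$, with mutual distances at least $d$, for which $W_\Omega$ is not compact. If $R_0^2B$ is not compact, take $\Omega=\{0\}$. Otherwise every $R_\omega^2B=(1-i\omega R_\omega)^2R_0^2B$ is compact. Up to a finite set, $\Lambda$ is the disjoint union of the finitely many sets
\[
\{\pm(s+jd):j\in\N\}\qquad(s\in\Lambda\cap[0,d)).
\]
So one of these sets has the required property.

With such an $\Omega$, let $H:=\bigoplus_{\omega\in\Omega}H_\omega$ and define
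\[
Qx:=(\Pi_\omega R_\omega^2x)_{\omega\in\Omega},\qquad Sx:=(\Pi_\omega R_\omega x)_{\omega\in\Omega},\qquad D(t)y:=(\e^{i\omega t}y_\omega)_{\omega\in\Omega}.
\]
Applying~\eqref{eq:pars} to $tT(t)x$ and to $T(t)x$ shows that $Q,S\in L(X,H)$. Finitely supported vectors are $D$-finite and dense in $H$.
\smallskip

As a third step, we show that $Q$ is onto if $d$ is large. Let $y\in H$ be finitely supported. Then $Q^*y=\sum_\omega(R_\omega^*)^2y_\omega$. By~\eqref{eq:Pi} and by \eqref{eq:KR} for $\mathcal A=A^*+i\omega$,
\[
\norm{(R_\omega^*)^2y_\omega}\ge\frac{\delta^2}{4M^2}\norm{y_\omega}.
\]
Put $F_k(t):=\sum_\omega\e^{-i\omega t}(R_\omega^*)^ky_\omega$ for $k=1,2$. The derivative of $s\mapsto\e^{i\omega s}T(s)^*(R_\omega^*)^2y_\omega$ is $-\e^{i\omega s}T(s)^*R_\omega^*y_\omega$. Consequently,
\[
T(t)^*Q^*y=F_2(t)-\int_0^tT(s)^*F_1(t-s)\d s .
\]
Take norms in $L^2([0,\tau],X)$ with $\tau=4\pi/d$. Young's inequality and~\eqref{eq:MV} give
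\[
M\sqrt\tau\norm{Q^*y}\ge\norm{F_2}_{L^2}-M\tau\norm{F_1}_{L^2}\ge\sqrt\tau\Big(\frac{\delta^2}{6M^2}-2M^2\tau\Big)\norm y .
\]
Since $\delta$ does not depend on $d$, we can fix $d$ so that the bracket is positive. Then $Q^*$ is bounded below, and $Q$ is onto.
\smallskip

As a fourth step, we set $K:=Q^\dagger S$, so that $QK=S$. Let $x$ solve $x'=(A+K)x+Bu$ and put $\xi:=Qx$. Apply $\Pi_\omega R_\omega^2\in L(X_{-1},X)$ to~\eqref{eq:int} and use $R_\omega^2A_{-1}=i\omega R_\omega^2-R_\omega$ on $X$. This yields, almost everywhere,
\[
\xi_\omega'=i\omega\xi_\omega-(Sx)_\omega+(QKx)_\omega+\Pi_\omega R_\omega^2Bu=i\omega\xi_\omega+\Pi_\omega R_\omega^2Bu.
\]
Taking $u=0$ proves~\eqref{eq:inter}. Taking $x(0)=0$ shows that $Q\Phi^K_{t_1}=D(t_1)W_\Omega$ on $\cU_1$, and this operator is not compact.

Finally, suppose the original spaces are real. As $\Omega=-\Omega$, the map $(y_\omega)\mapsto(\ol{y_{-\omega}})$ is a conjugation on $H$. The operators $Q$, $S$ and $D(t)$ commute with the conjugations, hence so do $Q^\dagger$ and $K$. Restricting them to the fixed spaces of the conjugations gives real operators with all the asserted properties.
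\end{proof}

\subsection{A family of counterexamples}

Let $H,D,Q,K$ be given, with $D$ a $C_0$-group of isometries, $Q$ onto, and~\eqref{eq:inter} satisfied. Let $E_0,E_1,\dots$ be mutually orthogonal, finite-dimensional, $D$-invariant subspaces of $H$, and let $e_m\in E_m$ be unit vectors for $m\ge1$. We allow $E_0=\{0\}$. The orthogonal projections $P_m$ onto $E_m$ commute with $D$. Put
\[
P_+:=\sum_{m\ge1}P_m\qquad\text{and}\qquad\ol P_m:=P_0+\sum_{k>m}P_k\quad(m\ge0).
\]
Choose smooth $\theta,\kappa:\R\to[0,1]$ as follows. The function $\theta$ is nondecreasing, vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\kappa$ equals $1$ on $(-\infty,4]$ and vanishes on $[5,\infty)$. Choose $\lambda,M>0$ with $\|\e^{(A+K-\lambda)t}\|\le M\e^{-t}$ and define
\begin{align}\label{eq:f}
\begin{split}
G(\xi)&:=\kappa(\norm{P_+\xi}^2)\sum_{m\ge1}\theta(\|\ol P_m\xi\|^2)P_m\xi,\\
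f(x)&:=(K-\lambda)x+13\lambda\,Q^\dagger G(Qx).
\end{split}
\end{align}
Thus the mode $E_m$ is amplified only while there is mass in higher modes or in $E_0$. This produces a countdown which ends for every small input, but lasts long if it starts at a high mode. The mode $E_0$ allows a small input to select the starting mode.

The map $\xi\mapsto\kappa(\norm{P_+\xi}^2)P_+\xi$ is smooth, globally Lipschitz and bounded by $\sqrt5$. The map $\xi\mapsto(\theta(\|\ol P_m\xi\|^2))_m\in\ell^\infty$ is globally Lipschitz and bounded by $1$. It is also smooth, being a continuous quadratic map followed by the superposition operator of $\theta$ on $\ell^\infty$. Finally, $(a,\xi)\mapsto\sum_m a_mP_m\xi$ is a bilinear contraction on $\ell^\infty\times H$. Hence $G$ and $f$ are smooth and globally Lipschitz, and $\norm{G(\xi)}\le\sqrt5$. Also, $P_0G=0$, and $G(\xi)=0$ for $\norm\xi^2\le1/2$.

\begin{lm}\label{lm:weak}
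For $f$ as in~\eqref{eq:f} and any admissible $B$, the system $\Sf$ is weakly input-to-state stable. If $E_0=\{0\}$, it is strongly input-to-state stable.
\end{lm}

\begin{proof}
Write $x:=\phi(\cdot,x_0,u)$, $\xi:=Qx$, $z(t):=\Phi_t^{K-\lambda}u$ and $C:=\sup_t\|\Phi_t^{K-\lambda}\|$. Then
\begin{align}\label{eq:x}
x(t)=\e^{(A+K-\lambda)t}x_0+13\lambda\int_0^t\e^{(A+K-\lambda)(t-s)}Q^\dagger G(\xi(s))\d s+z(t).
\end{align}
The middle term has norm at most $C_0:=13\sqrt5\lambda M\|Q^\dagger\|$. If $\norm Q(M\norm{x_0}+C\norm u_p)\le1/2$, then $G$ vanishes along the solution of the linear equation, so by uniqueness the middle term is zero. With $C_1:=1+2C_0\norm Q$, we obtain in every case
\[
\norm{x(t)}\le C_1(M\norm{x_0}+C\norm u_p).
\]
This is uniform global stability. If $C\norm Q\norm u_p>1/2$, then \eqref{eq:x} also gives
\begin{align}\label{eq:large}
\norm{x(t)}\le M\e^{-t}\norm{x_0}+C_1C\norm u_p .
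\end{align}

Now let $C\norm Q\norm u_p\le1/2$. The function $\eta:=\xi-Qz$ satisfies $\norm{\xi(t)-\eta(t)}\le1/2$ and, by~\eqref{eq:inter},
\begin{align}\label{eq:eta}
\eta(t)=\e^{-\lambda t}D(t)Qx_0+13\lambda\int_0^t\e^{-\lambda(t-s)}D(t-s)G(\xi(s))\d s .
\end{align}
In particular, $\norm{\eta(t)}\le R:=\norm{Qx_0}+13\sqrt5$. If $m\ge1$ and $\|\ol P_m\eta(t)\|\le1/5$, then $\|\ol P_k\xi(t)\|^2\le(7/10)^2<1/2$ for all $k\ge m$. Therefore
\begin{align}\label{eq:step}
\|\ol P_m\eta(t)\|\le1/5\quad\Longrightarrow\quad\ol P_{m-1}G(\xi(t))=0 .
\end{align}
We have $\norm{P_0\eta(t)}=\e^{-\lambda t}\norm{P_0Qx_0}$, and $\ol P_m\to P_0$ strongly. So there are $t_*\ge0$ and $m\ge1$ with $\|\ol P_m\eta(t_*)\|<1/5$. By \eqref{eq:eta} and~\eqref{eq:step}, the norm $\|\ol P_m\eta\|$ cannot increase while it is at most $1/5$. It thus stays below $1/5$ on $[t_*,\infty)$.

By~\eqref{eq:step} again, $\|\ol P_{m-1}\eta(t)\|\le R\e^{-\lambda(t-t_*)}$ for $t\ge t_*$. This is at most $1/5$ for $t\ge t_*+\Delta$, where $\Delta:=\lambda^{-1}\log(5R)$. Descending through the indices, we find that $G(\xi(t))=\ol P_0G(\xi(t))=0$ for $t\ge t_*+m\Delta$. For such $t$, equation~\eqref{eq:x} gives
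\begin{align}\label{eq:small}
\norm{x(t)}\le M\e^{-t}\norm{x_0}+C_0\e^{-(t-t_*-m\Delta)}+C\norm u_p .
\end{align}
Estimates \eqref{eq:large} and \eqref{eq:small} prove weak input-to-state stability. If $E_0=\{0\}$, we may take $t_*=0$. As $\eta(0)=Qx_0$, both $m$ and $\Delta$ then depend on $x_0$ only, and the convergence is uniform in $u$.
\end{proof}

For zero input, $\xi=Qx$ is the mild solution of the \emph{free equation}
\begin{align}\label{eq:free}
\xi(t)=\e^{-\lambda t}D(t)\xi(0)+13\lambda\int_0^t\e^{-\lambda(t-s)}D(t-s)G(\xi(s))\d s .
\end{align}

\begin{lm}\label{lm:long}
Let $\rho,\tau>0$ and $n,J\in\N$ satisfy $\rho2^{-J}\e^{12\lambda\tau}\le1$. Suppose $\xi$ solves~\eqref{eq:free} with
\[
P_+\xi(0)=\rho\sum_{j=0}^J2^{j-J}e_{n+j},
\]
and put $N(t):=\norm{P_+\xi(t)}^2$. If $N(s)\ge3$ for some $s\in[0,\tau]$, then $N(\tau)\ge3$.
\end{lm}

\begin{proof}
For $m\ge1$ we have $P_m\xi(t)=\exp\big(\int_0^t\alpha_m\big)D(t)P_m\xi(0)$, where
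\[
\alpha_m:=-\lambda+13\lambda\,\kappa(N)\,\theta(\|\ol P_m\xi\|^2),\qquad 12\lambda\ge\alpha_m\ge\alpha_{m+1}.
\]
So the amplitudes $a_m:=\norm{P_m\xi}$, $m\ge1$, vanish unless $n\le m\le n+J$. They satisfy $a_m\ge a_{m+1}/2$ for all $m\ge n$, and $a_n\le1$ on $[0,\tau]$. Moreover, $N$ is $C^1$ with $N'=2\sum_{m\ge n}\alpha_ma_m^2$.

It suffices to show that $N'>0$ at every time in $[0,\tau]$ at which $N=3$. At such a time, let $k$ be the largest index with $\sum_{m\ge k}a_m^2\ge1$. Since $a_n\le1$, we have $k>n$. For $n\le m<k$ we have $\|\ol P_m\xi\|\ge1$, and hence $\alpha_m=12\lambda$. Furthermore,
\[
\sum_{m=n}^{k-1}a_m^2\ge\frac14\sum_{m=n+1}^ka_m^2=\frac14\Big(3-a_n^2-\sum_{m>k}a_m^2\Big)\ge\frac14 .
\]
Thus $N'\ge2\lambda(-3+13/4)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take $H,D,Q,K,t_1$ from Lemma~\ref{lm:factor} and put $\Psi:=Q\Phi^K_{t_1}$.
\smallskip

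As a first step, we choose the subspaces $E_m$. There is a bounded sequence of inputs, supported in $[0,t_1]$, whose images under $\Psi$ are uniformly separated and weakly convergent. Normalizing differences, we obtain such inputs $v_m$ with $V:=\sup_m\norm{v_m}_p<\infty$, $\norm{\Psi v_m}=1$ and $\Psi v_m\rightharpoonup0$.

Suppose $E_0,\dots,E_{m-1}$ have been chosen, and let $F$ be their sum ($F=\{0\}$ if $m=0$). The projection onto $F^\perp$ commutes with $D$, so the $D$-finite vectors of $F^\perp$ are dense in $F^\perp$. Since $\dim F<\infty$, the distance from $\Psi v_n$ to $F^\perp$ tends to $0$. Hence, for every sufficiently large $n$, there is a $D$-finite unit vector $e_m\in F^\perp$ within $2^{-m}$ of $\Psi v_n$. Let $E_m$ be the span of its orbit. Passing to a subsequence of the inputs, we obtain
\begin{align}\label{eq:approx}
\norm{\Psi v_m-e_m}\le2^{-m}\qquad(m\ge0).
\end{align}
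Define $f$ by~\eqref{eq:f}. By Lemma~\ref{lm:weak}, $\Sf$ is weakly input-to-state stable.
\smallskip

As a second step, we use small inputs to approximate the profile in Lemma~\ref{lm:long}. Let $r>0$. Choose $\rho\in(0,1)$ so small that
\[
2\rho V\le r\qquad\text{and}\qquad2\rho V\norm Q\max\big\{\|\Phi_{t_1}^{K-\lambda}\|,\|\Phi_{t_1}^{K+12\lambda}\|\big\}\le1/2 .
\]
Define $s_0>0$ by $\rho^2\e^{24\lambda s_0}=3$, and put
\[
x_0:=\e^{\lambda t_1}(\e^{\lambda s_0}+1)\,Q^\dagger e_0 .
\]
This state is now fixed. Let $\tau\ge s_0$ be arbitrary, choose $J$ with $\rho2^{-J}\e^{12\lambda\tau}\le1$, and set
\[
u_n:=\rho\,\e^{-12\lambda(t_1-\cdot)}\sum_{j=0}^J2^{j-J}v_{n+j},\qquad\xi_n:=Q\phi(\cdot,x_0,u_n)\qquad(n\in\N).
\]
Then $\norm{u_n}_p\le2\rho V\le r$. Since $P_0G=0$, equation~\eqref{eq:x} gives
\begin{align}\label{eq:P0}
\norm{P_0\xi_n(t)}\ge\e^{-\lambda t}\norm{Qx_0}-1/2\ge\e^{\lambda s_0}\qquad(t\le t_1).
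\end{align}
So $G(\xi_n(t))=P_+\xi_n(t)$ as long as $t\le t_1$ and $\norm{P_+\xi_n(t)}\le2$. During that time, $y=P_+\xi_n$ solves the linear Volterra equation
\[
y(t)=13\lambda\int_0^t\e^{-\lambda(t-s)}D(t-s)y(s)\d s+P_+Q\Phi_t^{K-\lambda}u_n .
\]
The unique solution of this equation is $P_+Q\Phi_t^{K+12\lambda}u_n$, whose norm is at most $1/2$ on $[0,t_1]$. By continuity, it agrees with $P_+\xi_n$ on all of $[0,t_1]$. Hence, by~\eqref{eq:shift},
\begin{align}\label{eq:load}
P_+\xi_n(t_1)=\rho\sum_{j=0}^J2^{j-J}P_+\Psi v_{n+j}.
\end{align}

As a third step, we follow the trajectory after time $t_1$. Let $\zeta_n$ solve~\eqref{eq:free} with
\[
\zeta_n(0):=(1-P_+)\xi_n(t_1)+\rho\sum_{j=0}^J2^{j-J}e_{n+j},
\]
and put $N:=\norm{P_+\zeta_n}^2$. By~\eqref{eq:P0}, we have $\norm{P_0\zeta_n}\ge1$ on $[0,s_0]$. If $N<3$ held throughout $[0,s_0]$, then $N'=24\lambda N$ there, and so $N(s_0)\ge\rho^2\e^{24\lambda s_0}=3$, a contradiction. Lemma~\ref{lm:long} therefore gives $\norm{\zeta_n(\tau)}\ge\sqrt3$.

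The function $\xi_n(t_1+\cdot)$ also solves~\eqref{eq:free}, and $\xi_n(t_1)-\zeta_n(0)\to0$ by \eqref{eq:approx} and~\eqref{eq:load}. As $G$ is globally Lipschitz, Gronwall's inequality yields $\xi_n(t_1+\tau)-\zeta_n(\tau)\to0$. We have shown that for every $r>0$ there is an $x_0$ with
\[
\sup_{\norm u_p\le r}\norm{\phi(t,x_0,u)}\ge\sqrt3/\norm Q\qquad(t\ge t_1+s_0).
\]
Given any $\ol\gamma\in\mathcal K$, choose $r$ with $\ol\gamma(r)\le1/\norm Q$. For the corresponding $x_0$, the expression $(\norm{\phi(t,x_0,u)}-\ol\gamma(\norm u_p))_+$ does not tend to $0$ uniformly in $u$. So $\Sf$ is not strongly input-to-state stable.
\end{proof}

\subsection{Two borderline counterexamples}

Neither $p>1$ nor the reflexivity of $U$ can be omitted from Theorem~\ref{thm:pos} or Corollary~\ref{cor:main}, even for bounded, compact $B$. In the following system, a trajectory avoids being damped only by eventually tracking a reference signal exactly. Inputs can track it arbitrarily well, but never exactly.

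\begin{ex}
We treat two cases together, with real scalars.
\begin{itemize}
\item[(a)] $p=1$, $U=Y=\R$, $B_0=1$, $\bar y=1$ and $Y_0=\{0\}\cup\{2^{-j}:j\in\N\}$.
\item[(b)] $p\in[1,\infty]$, $U=c_0$, $Y=Y_0=\ell^2$, $B_0v=(2^{-j}v_j)_{j\in\N}$ and $\bar y=(2^{-j})_{j\in\N}$.
\end{itemize}
Note that $\bar y\notin B_0U$ in case (b). Let $X:=Y\times L^2(\R)\times L^2(0,1)$. Let $A_1$ generate the right shift group on $L^2(\R)$, and let $A_2$ generate the nilpotent right shift semigroup on $L^2(0,1)$. Consider
\[
y'=-y+B_0u,\qquad\psi'=A_1\psi-a\psi,\qquad w'=A_2w+g\chi_{(0,1)},
\]
where, with $I_j:=[3j,3j+1]$,
\begin{gather*}
a:=\norm w+(1-\norm\psi)_+,\qquad g:=\min\{\norm\psi,\ \mathcal E(y,\psi)+3\norm w\},\\
\mathcal E(y,\psi):=\operatorname{dist}(y,Y_0)+\Big\|\sum_{j\in\N}\|y-2^{-j}\bar y\|\,\chi_{I_j}\psi\Big\|_{L^2(\R)} .
\end{gather*}
The nonlinear terms are Lipschitz on bounded sets. The control operator is compact, so \eqref{eq:C} holds. The norm $\norm{\psi(t)}=\norm{\psi(0)}\exp(-\int_0^ta)$ is nonincreasing, and
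\[
\norm{y(t)}\le\e^{-t}\norm{y(0)}+\norm u_p,\qquad\norm{w(t)}\le\norm{w(0)}+\norm{\psi(0)}.
\]
Thus solutions are global and the system is uniformly globally stable. Also,
\begin{align}\label{eq:w}
w(t)(\zeta)=\int_{t-\zeta}^tg(s)\d s\qquad(t\ge1,\ 0<\zeta<1).
\end{align}

We first prove weak input-to-state stability. If $\norm\psi<1$ at some time, then $a$ is bounded away from $0$ from then on. So $\psi$, $g$ and $w$ tend to $0$, and $\limsup_{t\to\infty}\norm{\phi(t,x_0,u)}\le\norm u_p$.

It remains to exclude that $\norm\psi\ge1$ forever. In that case $\norm w$ is integrable. It is Lipschitz on $[1,\infty)$ by~\eqref{eq:w}, so it tends to $0$. Hence $g\ge3\norm w$ on some interval $[t_0,\infty)$ with $t_0\ge1$. Integrating~\eqref{eq:w} over $\zeta$ gives $\norm{w(t)}\ge\int_0^1(1-s)g(t-s)\d s$. Therefore
\[
\infty>\int_{t_0}^\infty\norm w\ \ge\ \frac12\int_{t_0}^\infty g\ \ge\ \frac32\int_{t_0}^\infty\norm w .
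\]
It follows that $w$, $g$ and $\mathcal E(y,\psi)$ vanish on $[t_0,\infty)$. Now $\psi(t)$ is the translate of $\psi(t_0)\ne0$ by $t-t_0$. For every large $j$, there is thus an open time interval in $[t_0,\infty)$ on which $\chi_{I_j}\psi\ne0$, and on it $y=2^{-j}\bar y$. In case (a) this is impossible, because the continuous $Y_0$-valued function $y|_{[t_0,\infty)}$ is constant. In case (b), two times $s<t$ in such an interval give
\[
(1-\e^{s-t})2^{-j}\bar y=y(t)-\e^{s-t}y(s)\in B_0U,
\]
which is again impossible.

We now disprove strong input-to-state stability. Fix $k\in\N$ and put $x_0:=(2^{-k}\bar y,\chi_{I_k},0)$ and $\psi^*(t):=\chi_{I_k+t}$. For $\eps\in(0,1]$ let $s_\eps$ be the continuous function with $s_\eps(0)=2^{-k}$ that is halved affinely on each interval $[3j+1,3j+1+\eps]$, $j\ge0$, and is constant in between. The support of $\psi^*(t)$ overlaps $I_{k+j}$ only if $|t-3j|<1$, and then $s_\eps(t)=2^{-k-j}$. Hence
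\[
\mathcal E(s_\eps\bar y,\psi^*)=\operatorname{dist}(s_\eps\bar y,Y_0).
\]
In case (a) take $u_n:=s_{1/n}'+s_{1/n}$, which produces $y_n=s_{1/n}$. In case (b) take $u_n:=(s_1'+s_1)(1,\dots,1,0,\dots)$ with $n$ ones, which produces $y_n\to s_1\bar y$ uniformly. In both cases $\norm{u_n}_p\le7\cdot2^{-k}$, and $\mathcal E(y_n,\psi^*)\to0$ in $L^1_{\mathrm{loc}}(\R_0^+)$.

The pair $(\psi^*,0)$ solves the equations for $(\psi,w)$ driven by $y_n$, up to an inhomogeneity of norm at most $\mathcal E(y_n,\psi^*)$. All states involved stay in a bounded set, so Gronwall's inequality shows that the true solutions satisfy $\psi_n(t)\to\psi^*(t)$. Consequently,
\[
\sup_{\norm u_p\le7\cdot2^{-k}}\norm{\phi(t,x_0,u)}\ge1\qquad(t\ge0).
\]
As $k$ is arbitrary, the system is not strongly input-to-state stable. $\blacktriangleleft$
\end{ex}

\section{Compact semigroups and their relation to uniform input-to-state stability}\label{s5}

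Schmid gave semilinear systems that are weakly but not uniformly input-to-state stable~\cite[Example~4.4]{Sc}. Our tools identify exactly which generators admit such systems. The implication from (i) to (ii) below is a compactness argument of a familiar kind (compare~\cite{KPCW} for delay equations). The main point is the converse.

\begin{thm}
Suppose $X$ is a Hilbert space, $U$ is reflexive and $1<p\le\infty$. Then the following are equivalent.
\begin{itemize}
\item[(i)] $T(h)$ is compact for all $h>0$.
\item[(ii)] For every nonlinearity $f$, weak input-to-state stability of $\Sf$ implies uniform input-to-state stability.
\item[(iii)] For every smooth, globally Lipschitz $f$, strong input-to-state stability of $\Sf$ implies uniform input-to-state stability.
\end{itemize}
\end{thm}

\begin{proof}
Assume (i) and let $\Sf$ be weakly input-to-state stable. Then \eqref{eq:C} holds, and we can use the function $b$ from the proof of Theorem~\ref{thm:pos}. Every bounded sequence in $X$ has a subsequence $x_n\rightharpoonup x_0$, and then $T(t)x_n\to T(t)x_0$ for all $t>0$. By~\eqref{eq:claim}, $\sup_{\norm x\le r}b(x,t)\to0$ as $t\to\infty$, for every $r$. This proves (ii), and (ii) clearly implies (iii).

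Suppose now that $T(2h)$ is not compact for some $h>0$. The input map at time $h$ of the auxiliary pair $(A,\mathrm{id}_X)$ sends $\chi_{[0,h]}T(\cdot)x$ to $hT(h)x$. So this pair violates~\eqref{eq:C}. Apply Lemma~\ref{lm:factor} and the first step of the proof of Theorem~\ref{thm:neg} to it, which provides $H,D,Q,K$ and the $E_m,e_m$. Replace $E_0$ by $\{0\}$ and define $f$ by~\eqref{eq:f}. By Lemma~\ref{lm:weak}, the system $\Sf$ with the original control operator $B$ is strongly input-to-state stable.

On the other hand, the states
\[
x_J:=2Q^\dagger\sum_{j=0}^J2^{j-J}e_{1+j}\qquad(J\in\N)
\]
are bounded and satisfy $\norm{P_+Qx_J}^2\ge4$. For every $\tau>0$, Lemma~\ref{lm:long} with $\rho=2$ and $s=0$ gives $\norm{\phi(\tau,x_J,0)}\ge\sqrt3/\norm Q$ for all large $J$. Hence $\Sf$ is not uniformly input-to-state stable, and (iii) fails.
\end{proof}

\end{document}
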